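\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seccor}[secthm]{Corollary}
\newtheorem{seclem}[secthm]{Lemma}
\newtheorem{secprop}[secthm]{Proposition}
\theoremstyle{definition}
\newtheorem{secex}[secthm]{Example}
\newtheorem{secprob}[secthm]{Problem}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}
\newtheorem{secasm}[secthm]{Assumption}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\gd}[1]{\langle #1\rangle}

\begin{document}

\title{The Privacy--Tracking Trade-off of Static Stochastic Quantizers for SISO Systems near the Stability Boundary}
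\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how well a linear system can track a reference when a static stochastic quantizer and brief input noise keep its initial state $(\varepsilon,\delta)$ differentially private with adjacency radius $\zeta$. Liu, Kawano, and Cao bounded the error of one controller by a multiple of $(\zeta/\delta)^2$. We find the optimum over all causal controllers, up to constant factors. We treat single-input single-output (SISO) systems without zeros on the unit circle whose spectral radius is $e^h$ with small $h\ge0$, and non-resonant references. For $h>0$ and a sinusoid whose amplitude $R$ is at most a constant times $\zeta/\delta$, the optimal time-averaged error has order $R^{4/5}(h\zeta/\delta)^{6/5}+(h\zeta/\delta)^2$. For $h=0$, the error can be driven to zero, and the optimal averaged rate at time $k$ is $k^{-6/5}$. The controller attaining these orders leaves the reference on purpose to visit the quantization grid. We also obtain the exponents for every order of contact between the reference and the grid, for both averaged and peak errors. Finally, publishing the quantizer's dither retains the privacy guarantee and is order-optimal among all sensors with the same per-sample guarantee.
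\end{abstract}

\section{Introduction}
A plant that delegates its control to a remote fusion center discloses its measurements, and with them its initial state. Liu, Kawano, and Cao~\cite{LKC} showed that randomized rounding of the measurements limits this disclosure. A static stochastic quantizer with step $d$ of order $\zeta/\delta$ gives $(0,\delta)$ differential privacy for a stable plant, and a few steps of Gaussian input noise extend the protection to unstable plants. For an observer-based fusion center, they bounded the tracking error by a multiple of $d^2$. They concluded that privacy trades off against performance and that a dynamic quantizer improves the trade-off.

Both conclusions rest on an upper bound for one controller. Since the privacy guarantee does not depend on the controller, any gain from a better fusion center is free. For a Schur stable plant, feedforward control already gives zero asymptotic error. In this paper, we determine the possible gain on and just beyond the stability boundary, where feedback cannot be avoided.

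\smallskip
\subsubsection*{Literature review}
Initial state privacy in tracking control is studied in~\cite{KC20}, and privacy by quantization or dithering in~\cite{KC21,WB}. The recent work~\cite{WN} co-designs a stochastic quantizer and a controller for a finite-horizon mutual information criterion, using dynamic programming and numerical optimization. Data-rate and rate-cost theorems~\cite{NE,KH} constrain the bit rate and leave the encoder free. For a prescribed sensor, \cite{Li} gives directed information conditions for stabilizability, and \cite{BMF} treats linear feedback over an additive noise channel. To our knowledge, the optimal tracking error under the mechanism of~\cite{LKC} has not been determined.

Several ideas used below are classical. Steering a plant to learn more from a deterministic quantizer goes back to Delchamps~\cite{Del}, and is an instance of the dual effect of control~\cite{BT}. In estimation from $k$ samples, mean square errors of order $1/(k\log k)$ arise for densities that vanish linearly~\cite{Woo}, and of order $1/k^2$ for subtractive dither~\cite{GS,RG}. In our problem, informative measurements must be paid for in tracking error, and this produces different exponents.

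\smallskip
\subsubsection*{Contribution}
We consider stabilizable and detectable SISO plants with spectral radius $e^h\ge1$ whose measured output is to track the reference. As in~\cite{LKC}, the model is exact and there is no persistent disturbance. The matching bounds require small $h$ and no zeros on the unit circle. Items 1)--3) also require a reference satisfying Assumptions~\ref{asm:ref} and~\ref{asm:res}, such as a constant, or a ramp or sinusoid with almost any slope or frequency. Our results are the following.
\begin{enumerate}
\item We prove lower bounds on the peak and averaged errors for every causal fusion center and almost every initial state. Their exponents depend on the order of contact between the reference and the grid.
\item We attain each bound, up to a constant factor, by a linear time-varying fusion center. For $h=0$, which includes the numerical example of~\cite{LKC}, the static quantizer therefore permits zero asymptotic error.
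\item For $h>0$ and a step at least twice the reference amplitude, we obtain the order of the optimal trade-off as a function of $\delta$. For sinusoids, the fusion center of~\cite{LKC} misses it by an unbounded factor as $h\to0$, whatever its gains.
\item For every $h>0$ and every reference, any sensor with the same per-sample guarantee has error at least $(e^h-1)^2d^2/27$ for almost every initial state. For small $h$, publishing the dither attains this order.
\end{enumerate}

\smallskip
\subsubsection*{Organization}
Section~\ref{sec:pre} formulates the problem and explains the exponent $6/5$ informally. Section~\ref{sec:main} gives the matching bounds and the trade-off. Section~\ref{sec:dither} treats general sensors. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:con} closes the paper. The proofs are collected in the appendices.

\smallskip
\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the vector or induced $1$-norm, and $\|X\|:=(\bE|X|^2)^{1/2}$. The conjugate transpose of $\varphi$ is $\varphi^{\mathsf H}$. The distance from $y$ to the grid $d\bZ$ is $\gd{y}_d$. The total variation distance is $\TV(P,P'):=\sup_{\cS}|P(\cS)-P'(\cS)|$. The relation $a\lesssim b$ means $a\le cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Such constants, as well as $c,c_0,c_1,\dots$ and $h_0$, are positive and depend only on the data $(A_0,B,C,z,\alpha)$ introduced below. In particular, they do not depend on $h,d,R,\sigma,\zeta,\varepsilon,\delta$, or $x_0$.

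\section{Preliminaries}\label{sec:pre}

\subsection{Problem Formulation}
Consider the system
\begin{subequations}\label{eq:sys}
\begin{align}
x(k+1)&=Ax(k)+B(u(k)+w(k)),\quad x(0)=x_0,\\
y(k)&=Cx(k),
\end{align}
\end{subequations}
where $x\in\bR^n$ and $u,y\in\bR$. We write $A=e^hA_0$, where $A_0$ has spectral radius one and $h\ge0$. Following~\cite[Section V]{LKC}, the private noise $w(k)$ is i.i.d.\ $\mathcal N(0,\sigma^2)$ for $k<n$ and zero afterwards. Any $\sigma\ge0$ is allowed.

\begin{secasm}\label{asm:plant}
The pair $(A_0,B)$ is stabilizable, $(C,A_0)$ is detectable, and
$\left[\begin{smallmatrix}\mu I-A_0&-B\\ C&0\end{smallmatrix}\right]$
is non-singular for $|\mu|=1$.
\end{secasm}

We decompose $\bR^n=\cX_c\oplus\cX_s$ into the spectral subspaces of $A_0$ for the eigenvalues on and inside the unit circle. The distinct eigenvalues on the circle are $e^{2\pi\mathrm i\nu}$, $\nu\in\mathcal V\subset[0,1)$.

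The static stochastic quantizer of~\cite{LKC} can be written as
\begin{align}\label{eq:Q}
v(k)=d\lfloor y(k)/d+U(k)\rfloor,
\end{align}
where the \emph{dither} $U(k)$ is i.i.d.\ uniform on $[0,1)$ and is not transmitted. A \emph{fusion center} is any measurable rule that computes $u(k)$, with finite second moment, from $v(0),\dots,v(k)$ and an independent random seed.

Let $\cF_k$ be generated by the seed, $w$, and the messages before time $k$. The quantization error $q:=v-y$ satisfies
\begin{align}\label{eq:var}
\begin{split}
\bE[q(k)\mid\cF_k]&=0,\\
\bE[q(k)^2\mid\cF_k]&=\gd{y(k)}_d\,(d-\gd{y(k)}_d).
\end{split}
\end{align}

The reference $r(k)$ is known in advance and grows at most polynomially. In~\cite{LKC}, it is the output of an exo-system with state $x_r$, and the fusion center is
\begin{align}\label{eq:lti}
\begin{split}
\hat x(k+1)&=A\hat x(k)+Bu(k)+L(C\hat x(k)-v(k)),\\
u(k)&=K_x\hat x(k)+K_rx_r(k).
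\end{split}
\end{align}
Here $A+BK_x$ and $A+LC$ are Schur stable, and $K_r$ is chosen so that $y-r\to0$ in the absence of quantization.

With $m(k):=\bE[(y(k)-r(k))^2]$, the \emph{peak} and \emph{averaged} errors are
\begin{align*}
J:=\limsup_{k\to\infty}m(k),\qquad
\bar J:=\limsup_{k\to\infty}\frac1k\sum_{t<k}m(t).
\end{align*}
Both equal the index of~\cite{LKC} when $m(k)$ converges. To describe rates of decay, we also use $\bar m(k):=k^{-1}\sum_{t=k}^{2k-1}m(t)$.

The optimal error depends on how the reference approaches the grid.

\begin{secasm}\label{asm:ref}
There are $R\in[0,d]$, $\theta_0,\alpha\in\bR$, and a $1$-periodic function $z:\bR\to[0,1]$ such that
\[
\gd{r(k)}_d=Rz_k,\qquad z_k:=z(\theta_0+\alpha k).
\]
Moreover, $z$ has an integer \emph{contact order} $\ell\ge0$ in the following sense. If $\ell=0$, then $\inf z>0$. If $\ell\ge1$, then $z$ has finitely many zeros per period, $z(\theta)\gtrsim\operatorname{dist}(\theta,z^{-1}(0))^\ell$, and $z(\theta)\lesssim|\theta-\theta^*|^\ell$ for some zero $\theta^*$.
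\end{secasm}

\begin{secasm}[Non-resonance]\label{asm:res}
If $\ell\ge1$, then $\gd{N\alpha+\nu-\nu'}_1\gtrsim|N|^{-5/4}$ for all integers $N\ne0$ and all $\nu,\nu'\in\mathcal V$.
\end{secasm}

By the Borel--Cantelli lemma, Assumption~\ref{asm:res} holds for almost every $\alpha$. Assumption~\ref{asm:ref} covers the following references.
\begin{itemize}
\item A constant $r$ has $z=1$, $\ell=0$, and $R=\gd r_d$.
\item A ramp $r(k)=d(\theta_0+\alpha k)$ has $z=\gd\cdot_1$, $\ell=1$, and $R=d$.
\item Let $f$ be a real trigonometric polynomial of period one with $\max|f|=1$, and let $d\ge2R$. Then
\begin{align}\label{eq:ref}
r(k)=Rf(\theta_0+\alpha k)
\end{align}
has $z=|f|$, and $\ell$ is the largest multiplicity of a real zero of $f$, or $0$ if there is none. A sinusoid has $\ell=1$.
\end{itemize}

\begin{secprob}
For the system~\eqref{eq:sys} with the quantizer~\eqref{eq:Q}, find the smallest peak and averaged errors that a fusion center can achieve at a prescribed privacy level.
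\end{secprob}

\subsection{A Motivating Example for Leaving the Reference}
The variance in~\eqref{eq:var} vanishes on the grid. The following informal calculation, which the proofs do not use, shows how to exploit this.

\begin{secex}
Let $A=B=C=1$, and suppose that the state is known to accuracy $\eta$. If the fusion center aims the output at a grid point, the measurement has variance about $d\eta$. Thus, about $d/\eta$ such measurements halve the uncertainty. Aiming at the grid during a fraction $\rho$ of $T$ steps gives $\eta\approx d/(\rho T)$.

A sinusoid of amplitude $R$ spends a fraction $\rho$ of the time within about $R\rho$ of the grid point $0$. Moving the output to $0$ at these times costs about $R^2\rho^3$ per step. The total error is
\[
R^2\rho^3+\Big(\frac d{\rho T}\Big)^2,
\]
whose minimum has order $R^{4/5}(d/T)^{6/5}$ when $d/T\le R$.
\end{secex}

For an unstable plant, measurements older than about $1/h$ steps are of little use, which suggests $T\approx1/h$. We show below that this order is achievable and that no nonlinear, adaptive, or randomized strategy improves on it.

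\section{Trade-off Analysis for Arbitrary Fusion Centers}\label{sec:main}
We first show that the privacy level determines the order of the smallest admissible step. We then find the optimal error for a given step and combine the two results.

\subsection{Privacy Analysis}
\begin{secdefn}
The closed loop is \emph{$(\varepsilon,\delta)$ differentially private} with radius $\zeta$ if the transcript $V:=(v(k),u(k))_{k\ge0}$ satisfies
\[
\bP(V\in\cS\mid x_0)\le e^\varepsilon\,\bP(V\in\cS\mid x_0')+\delta
\]
for all measurable $\cS$ and all $|x_0-x_0'|_1\le\zeta$.
\end{secdefn}

The fixed input sequences in~\cite[Definition 3.2]{LKC} are particular fusion centers. The privacy analysis of~\cite{LKC} relies on the following property of the quantizer.

\begin{secdefn}
A \emph{$d$-sensor} draws $v(k)$ from a law depending on $k$, $y(k)$, and the past transcript, such that, for each past, the laws for two values $y,y'$ are within total variation distance $|y-y'|/d$.
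\end{secdefn}

The quantizer~\eqref{eq:Q} is a $d$-sensor because, for a common dither, the messages for $y$ and $y'$ differ with probability at most $|y-y'|/d$. Item 2) below is a variant of~\cite[Theorem 5.1]{LKC} that we need for arbitrary fusion centers.

\begin{secprop}\label{prop:dp}
Let Assumption~\ref{asm:plant} hold, and let $\delta\in(0,1)$. There are $h_0$ and $c_1$ such that the following hold for $h\in[0,h_0]$ and every fusion center.
\begin{enumerate}
\item If the loop with~\eqref{eq:Q} is $(\varepsilon,\delta)$ differentially private for some $\varepsilon\ge0$, then $d\ge|C|_1\zeta/\delta$.
\item The loop with any $d$-sensor is $(0,\delta)$ differentially private if $\sigma\ge d\ge c_1\zeta/\delta$.
\end{enumerate}
\end{secprop}
\begin{proof}
See Appendix~\ref{app:dp}.
\end{proof}

\subsection{Lower Bounds on the Tracking Error}
We define two functions of $s>0$. For $s\ge R$, let $\Phi(s)=\bar\Phi(s):=s^2$. For $s<R$, they are given by the following table, where $\tau:=s/R$.
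\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c}
&\Phi(s)/R^2\ \text{(peak)}&\bar\Phi(s)/R^2\ \text{(averaged)}\\ \hline
\ell=0&\tau&\tau\\
\ell=1&\tau/(1+\log(1/\tau))&\tau^{6/5}\\
\ell\ge2&\tau^{2\ell/(\ell+1)}&\tau^{(4\ell+2)/(2\ell+3)}
\end{array}
\]
Since $\Phi(s)/s$ is non-decreasing and $\Phi(s)/s^2$ is non-increasing,
\begin{align}\label{eq:doubling}
\Phi(s)\ge s^2,\qquad \Phi(s)/4\le\Phi(s/2)\le\Phi(s)/2,
\end{align}
and the same holds for $\bar\Phi$. For $h>0$, we normalize the errors by
\[
\cE:=\frac J{\Phi(hd)},\qquad\bar\cE:=\frac{\bar J}{\bar\Phi(hd)},
\]
and for $h=0$ by
\[
\cE:=\limsup_{k\to\infty}\frac{m(k)}{\Phi(d/k)},\qquad
\bar\cE:=\limsup_{k\to\infty}\frac{\bar m(k)}{\bar\Phi(d/k)}.
\]
Our first main result bounds these quantities from below.

\begin{secthm}\label{thm:lower}
Under Assumptions~\ref{asm:plant}--\ref{asm:res}, consider~\eqref{eq:sys} with the quantizer~\eqref{eq:Q}. There is $h_0$ such that, for $h\in[0,h_0]$ and every fusion center,
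\[
\cE\gtrsim1\quad\text{and}\quad\bar\cE\gtrsim1
\]
for Lebesgue almost every $x_0$.
\end{secthm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

An exceptional set is unavoidable: when $\sigma=0$, a fusion center may simply guess $x_0$.

\subsection{Design of Order-Optimal Fusion Centers}
Fix a sufficiently large integer constant $T_*\ge n$, and take $h_0\le1/T_*$. We divide time into windows $\cW_j:=\{k_j,\dots,k_{j+1}-1\}$, where
\begin{align}\label{eq:windows}
T_j:=\begin{cases}2^jT_*,&h=0,\\ \lceil1/h\rceil,&h>0,\end{cases}
\qquad
\begin{aligned}k_0&:=T_0,\\ k_{j+1}&:=k_j+T_j.\end{aligned}
\end{align}
Set $s_j:=d/T_j$. The target accuracy is $\eta_j:=\Phi(s_j)^{1/2}$ for the peak error and $\eta_j:=\bar\Phi(s_j)^{1/2}$ for the averaged error. The fusion center has three parts.

\emph{1) Planned output.} The peak design uses $b(k):=r(k)$. The averaged design does the same, except at the times $k\in\cW_j$ for which $\ell\ge1$, $s_j<R$, and
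\begin{align}\label{eq:snap}
z_k\le(s_j/R)^{2\ell/(2\ell+3)}.
\end{align}
At these times, $b(k)$ is a grid point nearest to $r(k)$.

\emph{2) Feedback.} Stable inversion~\cite{DCP}, recalled in Appendix~\ref{app:upper}, gives sequences with $x^*(k+1)=Ax^*(k)+Bu^*(k)$ and $Cx^*(k)=b(k)$, which are bounded if $r$ is. Fix $K$ such that $A_0+BK$ is Schur stable, and use
\begin{align}\label{eq:fb}
\begin{split}
u(k)&=u^*(k)+K(\hat x(k)-x^*(k)),\\
\hat x(k+1)&=A\hat x(k)+Bu(k),\qquad\hat x(0)=0.
\end{split}
\end{align}

\emph{3) Correction.} At the end of $\cW_j$, add $A^{T_j}\hat\chi_j$ to $\hat x(k_{j+1})$, where $\hat\chi_j$ minimizes over $\chi\in\cX_c$ the weighted sum
\begin{align}\label{eq:ls}
\begin{split}
&\sum_{k\in\cW_j}\omega_k\big(v(k)-C\hat x(k)-CA^{k-k_j}\chi\big)^2,\\
&\qquad\omega_k:=\frac1{d(\gd{b(k)}_d+\eta_j)}.
\end{split}
\end{align}
The weights are deterministic, so this is a linear time-varying controller with a feedforward term.

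\begin{secthm}\label{thm:upper}
Under Assumptions~\ref{asm:plant}--\ref{asm:res}, consider~\eqref{eq:sys} with the quantizer~\eqref{eq:Q}. There is $h_0$ such that, for $h\in[0,h_0]$ and every $x_0$, the peak design achieves $\cE\lesssim1$ and the averaged design achieves $\bar\cE\lesssim1$. In both designs, $x-x^*$ and $u-u^*$ are bounded in mean square.
\end{secthm}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

For $\ell\ge1$ and $R>0$, the ratio $\bar\Phi(s)/\Phi(s)$ tends to zero with $s/R$. Hence, when $hd/R>0$ is small, a fusion center that attains the optimal averaged order has a non-convergent $m(k)$ for almost every $x_0$.

\begin{secrem}\label{rem:multi}
For $h=0$, both theorems extend to several frequencies. Let $\gd{r(k)}_d=Rz(\theta_0+\alpha k)$ with $R\le d$, where $z$ is now a $[0,1]$-valued function on a torus. Suppose that, for an integer $\ell\ge1$, the set $\{z\le\rho^\ell\}$ has measure $\asymp\rho$ for $\rho\in(0,1]$. Then, under Assumption~\ref{asm:plant}, the conclusions hold for almost every $(\theta_0,\alpha)$; see Appendix~\ref{app:upper}. For example, $\ell=1$ if $z=|f|$ for a smooth $f$ that attains zero as a regular value.
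\end{secrem}

\subsection{Optimal Trade-off between Control and Privacy}
Let $J^*$ and $\bar J^*$ be the infima of $\sup_{x_0}J$ and $\sup_{x_0}\bar J$ over all $d$, $\sigma$, and fusion centers for which the loop with~\eqref{eq:Q} is $(\varepsilon,\delta)$ differentially private.

\begin{seccor}\label{cor:trade}
Let $r$ be given by~\eqref{eq:ref}, let Assumptions~\ref{asm:plant} and~\ref{asm:res} hold, and let $h\in(0,h_0]$. If $\delta\in(0,1)$ and $2R\le|C|_1\zeta/\delta$, then, for every $\varepsilon\ge0$,
\[
J^*\asymp\Phi(h\zeta/\delta),\qquad\bar J^*\asymp\bar\Phi(h\zeta/\delta).
\]
In particular, for a sinusoid of amplitude $R$,
\[
\bar J^*\asymp R^{4/5}\Big(\frac{h\zeta}\delta\Big)^{6/5}+\Big(\frac{h\zeta}\delta\Big)^2 .
\]
\end{seccor}
\begin{proof}
By Proposition~\ref{prop:dp}, every admissible step satisfies $d\ge|C|_1\zeta/\delta\ge2R$, so $z=|f|$ does not depend on $d$. The choice $\sigma=d=c_1\zeta/\delta$ is admissible. Apply Theorems~\ref{thm:lower} and~\ref{thm:upper}, using monotonicity of $\Phi,\bar\Phi$ and~\eqref{eq:doubling}.
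\end{proof}

Thus, $\varepsilon$ does not affect the order. For $\ell\ge1$ and small $hd/R$, tuning the gains in~\eqref{eq:lti} does not reach the optimum, as the next result shows.

\begin{secprop}\label{prop:lti}
Let Assumptions~\ref{asm:plant}--\ref{asm:res} hold with $R>0$. With the quantizer~\eqref{eq:Q}, every fusion center of the form~\eqref{eq:lti} has, for every $x_0$,
\[
\bar J>0\quad\text{and}\quad\bar J\gtrsim\min\{R^2,Rhd\}.
\]
\end{secprop}
\begin{proof}
See Appendix~\ref{app:lti}.
\end{proof}

\section{Improving the Trade-off by Publishing the Dither}\label{sec:dither}
We now allow the sensor to be redesigned as well, subject to the same per-sample guarantee. The following bound requires neither small $h$ nor any condition on the reference.

\begin{secthm}\label{thm:sensor}
Let $(C,A_0)$ be detectable. For every reference, every $d$-sensor, every fusion center, and almost every $x_0$,
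\begin{align*}
J\ge\bar J&\ge\frac{(e^h-1)^2d^2}{27}&&\text{if }h>0,\\
\limsup_{k\to\infty}k^2\bar m(k)&\gtrsim d^2&&\text{if }h=0.
\end{align*}
\end{secthm}

The sensor that sends the dither $U(k)$ together with the value~\eqref{eq:Q} is still a $d$-sensor, by the common-dither argument above. It therefore has the guarantee of Proposition~\ref{prop:dp}. At the price of transmitting a real number, it attains the order in Theorem~\ref{thm:sensor} without knowing the reference.

\begin{secthm}\label{thm:dither}
Let Assumption~\ref{asm:plant} hold, let $r$ grow at most polynomially, and let $U(k)$ be sent with $v(k)$. There is $h_0$ such that, for each $h\in[0,h_0]$, some fusion center achieves, for every $x_0$,
\begin{align*}
J&\lesssim h^2d^2&&\text{if }h>0,\\
\limsup_{k\to\infty}k^2m(k)&\lesssim d^2&&\text{if }h=0.
\end{align*}
The constants depend only on $(A_0,B,C)$.
\end{secthm}
\begin{proof}
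Both theorems are proved in Appendix~\ref{app:sensor}.
\end{proof}

The dynamic quantizer of~\cite{LKC} with terminal step $d^*>0$ is a $d^*$-sensor. Hence, for $h>0$, the factor $(d^*)^2$ in its error bound is necessary. For $h>0$, Theorem~\ref{thm:sensor} also shows that no fusion center lets a static quantizer match the value $J=0$ obtained in~\cite{LKC} with $d^*=0$. For $h=0$, under the assumptions of Theorem~\ref{thm:upper}, both quantizers permit $J=0$.

\section{Examples}\label{sec:ex}
Each axis of the car in~\cite[Section VI]{LKC} is described by
\[
A=\begin{bmatrix}1&0.1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix}.
\]
Assumption~\ref{asm:plant} holds with $h=0$, and~\eqref{eq:ls} reduces to a weighted mean. For $r=10$ and $d=4$, the bound reported in~\cite{LKC} for the two axes is $J\le53.0$. Here $\ell=0$ and $R=2$, so our design gives $J=0$ with the same mechanism, at the optimal rate $1/k$ on each axis. With $d=10$, the set-point lies on the grid, and the optimal rate is $1/k^2$. The coarser quantizer thus has both a stronger privacy guarantee and a faster rate.

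If the car is to follow the ramp $r(k)=d\alpha k$ with a quadratic irrational $\alpha$, then $\ell=1$ and Assumption~\ref{asm:res} holds. The optimal rates are $1/(k\log k)$ for $m(k)$ and $k^{-6/5}$ for $\bar m(k)$. In particular, the averaged design makes $\sum_km(k)$ finite.

Next, let $A=e^h$ and $B=C=1$ with small $h>0$, and take a non-resonant sinusoid with $hd\le R\le d/2$. The results compare as follows, where $d\asymp\zeta/\delta$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Fusion center~\eqref{eq:lti}, any gains&$\bar J\gtrsim Rhd$\\
Optimal peak error&$J\asymp Rhd/\log(eR/(hd))$\\
Optimal averaged error&$\bar J\asymp R^{4/5}(hd)^{6/5}$\\
Optimal $d$-sensor&$J\asymp\bar J\asymp(hd)^2$
\end{tabular}
\end{center}

\section{Conclusions}\label{sec:con}
We have determined the order of the best tracking error under a static stochastic quantizer, for SISO plants on or slightly beyond the stability boundary, without zeros on the unit circle and with non-resonant references. The order depends on how the reference meets the grid, and the averaged optimum is attained by planned visits to grid points. Publishing the dither removes this dependence and is order-optimal among $d$-sensors. Sharp constants, matching bounds for strongly unstable plants, and coupled multi-output plants remain open.

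\appendices

\section{Proof of Proposition~\ref{prop:dp}}\label{app:dp}
(Item 1) Take $x_0'=0$, and take $x_0$ with $|x_0|_1=\zeta$ and $|Cx_0|=|C|_1\zeta$. The event $v(0)\ne0$ has probability zero under $x_0'$ and $\min\{1,|C|_1\zeta/d\}$ under $x_0$. The latter must be at most $\delta<1$.

(Item 2) We use a standard fact, obtained by replacing one conditional law at a time. Suppose that, in two experiments with a $d$-sensor, the outputs at time $t$ differ by a fixed number $\Delta_t$ whenever the seed, $w$, and the earlier messages agree. Then the laws $P,P'$ of the seed, $w$, and the first $k$ messages satisfy
\begin{align}\label{eq:hybrid}
\TV(P,P')\le\frac1d\sum_{t<k}|\Delta_t|.
\end{align}

Let $\Delta:=x_0'-x_0$. By stabilizability, there is an input $\bar w_0$, supported on $k<n$ and linear in $\Delta$, for which the trajectory $\chi_0$ of $(A_0,B)$ from $\Delta$ lies in $\cX_s$ from time $n$ on. Then $\chi(k):=e^{hk}\chi_0(k)$ is the trajectory of $(A,B)$ for the input $\bar w(k):=e^{h(k+1)}\bar w_0(k)$. For small $h_0$, we have $\sum_k|C\chi(k)|\lesssim\zeta$ and $|\bar w|\lesssim\zeta$.

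By~\eqref{eq:hybrid}, the transcript laws for $(x_0,w)$ and $(x_0',w+\bar w)$ are within $\sum_k|C\chi(k)|/d$. Those for $(x_0',w+\bar w)$ and $(x_0',w)$ are within the distance between the two Gaussian laws, which is at most $|\bar w|/\sigma$. The sum is $\lesssim\zeta/d$ for every horizon, and hence for the infinite transcript.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
A subscript indicates the initial state. Fix $x,\Delta\in\bR^n$ and a time $k$, and put $\Delta_t:=CA^t\Delta$. Let $P$ and $P'$ be the laws of the seed, $w$, and $v(0),\dots,v(k-1)$ under $x$ and $x+\Delta$. For equal values of these data, the two outputs at any time $t\le k$ differ by $\Delta_t$. Integrating $a^2+(a+\Delta_t)^2\ge\Delta_t^2/2$, with $a$ the tracking error under $x$, against $\min\{P,P'\}$ gives
\begin{align}\label{eq:two}
m_x(t)+m_{x+\Delta}(t)\ge\tfrac12\Delta_t^2\,(1-\TV(P,P')).
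\end{align}
Define
\[
H_t:=\frac1d\,\bE_x\min\Big\{|\Delta_t|,\frac{\Delta_t^2}{\gd{y(t)}_d}\Big\},
\]
where the minimum is $|\Delta_t|$ if $y(t)$ is on the grid.

We need four auxiliary lemmas. The first is a Hellinger-process estimate of the type in~\cite[Chapter V]{JS}.

\begin{seclem}\label{lem:hel}
With $H:=\sum_{t<k}H_t$, we have $\TV(P,P')\le2\sqrt{2H}+10H$.
\end{seclem}
\begin{proof}
Let $p_t,p_t'$ be the two conditional laws of $v(t)$, and set $\delta_t:=\frac12\sum_v(\sqrt{p_t(v)}-\sqrt{p_t'(v)})^2$. Then $\delta_t\le\TV(p_t,p_t')\le|\Delta_t|/d$. If $|\Delta_t|<\gd{y(t)}_d$, both outputs lie in the same cell. With $p:=\gd{y(t)}_d/d\le1/2$, we then have
\[
\delta_t\le\frac{\Delta_t^2}{2d^2p(1-p)}\le\frac{\Delta_t^2}{d\gd{y(t)}_d}.
\]
Thus, $\bE_x\delta_t\le H_t$.

Under $P$, let $Y_t:=\sqrt{p_t'(v(t))/p_t(v(t))}-1$. Then $\bE[Y_t\mid\cF_t]=-\delta_t$ and $\bE[Y_t^2\mid\cF_t]\le2\delta_t$. Since the $Y_t+\delta_t$ are martingale differences,
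\[
\bE\sum Y_t^2\le2H,\qquad\bE\Big|\sum Y_t\Big|\le\sqrt{2H}+H.
\]
With $Z:=\prod(1+Y_t)^2$, we have $\TV(P,P')=\bE(1-Z)^+$. Moreover,
\[
(1-Z)^+\le2\Big|\sum Y_t\Big|+4\sum Y_t^2.
\]
This is trivial if $\sum Y_t^2>1/4$. Otherwise, it follows from $1-Z\le-\log Z$ and $\log(1+Y)\ge Y-Y^2$ for $|Y|\le1/2$. Taking expectations proves the lemma.
\end{proof}

The second lemma adapts the classical argument that superefficiency occurs only on null sets~\cite{Bah}.

\begin{seclem}\label{lem:ae}
Let $F_j\ge0$ be measurable functions on $\bR^n$, let $a>0$, and let $\Delta^{(j)}\to0$. Suppose that $F_j(x)+F_j(x+\Delta^{(j)})\ge2a$ for all $x$ and all $j\ge j_0$. Then $\limsup_NN^{-1}\sum_{j<N}F_j(x)\ge a$ for almost every $x$.
\end{seclem}
\begin{proof}
Replacing $F_j$ by $\min\{F_j,2a\}$ preserves the hypothesis. For a set $E$ of finite measure, integration gives
\[
a\operatorname{vol}(E)\le\int_EF_j+a\operatorname{vol}\big((E+\Delta^{(j)})\setminus E\big).
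\]
The last term tends to zero by continuity of translation in $L^1$. Averaging over $j$ and applying the reverse Fatou lemma, the integral over $E$ of the limit superior is at least $a\operatorname{vol}(E)$. Since $E$ is arbitrary, the claim follows.
\end{proof}

\begin{seclem}\label{lem:count}
Let $\ell\ge1$ and $\rho\ge T^{-3/4}$. Among any $T$ consecutive times, the number with $z_k\le\rho^\ell$ is $\lesssim\rho T$.
\end{seclem}
\begin{proof}
Dirichlet's theorem gives coprime $p,N$ with $1\le N\le T$ and $|N\alpha-p|\le1/T$. Assumption~\ref{asm:res} with $\nu=\nu'$ gives $N\gtrsim T^{4/5}$. Any $N$ consecutive phases lie within $1/N$ of distinct points of a translate of $N^{-1}\bZ$ modulo one. Hence, an arc of length $a$ contains at most $aN+3$ of them, and at most $2aT+6T/N$ of $T$ consecutive phases. The set $\{z\le\rho^\ell\}$ is covered by a fixed number of arcs of length $\lesssim\rho$. The count is therefore $\lesssim\rho T+T^{1/5}\lesssim\rho T$.
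\end{proof}

We use the windows~\eqref{eq:windows}. In the peak and averaged cases, respectively, define
\[
a_j(x):=\max_{t\in\cW_j}\frac{m_x(t)}{\eta_j^2},\qquad
a_j(x):=\sum_{t\in\cW_j}\frac{m_x(t)}{T_j\eta_j^2}.
\]
The last lemma bounds the information gained in a window by the error incurred there.

\begin{seclem}\label{lem:window}
If $|\Delta_t|\le D\le\eta_j$ on $\cW_j$, then
\[
\sum_{t\in\cW_j}H_t\lesssim\frac D{\eta_j}(1+a_j(x)).
\]
\end{seclem}
\begin{proof}
We drop $j$ and $x$. If $s\ge R$, the sum is at most $TD/d=D/\eta$. Otherwise, rescale all signals so that $R=1$. Then $1/T\le s<1$, because $d\ge R$.

If $|y(t)-r(t)|\le z_t/2$, then $\gd{y(t)}_d\ge z_t/2$. The opposite event has probability at most $4m(t)/z_t^2$. Therefore, $H_t\le D/d$ always, and for $z_t>0$,
\begin{align}\label{eq:Ht}
H_t\le\frac Dd\Big(\frac{2\eta}{z_t}+\frac{4m(t)}{z_t^2}\Big).
\end{align}
If $\ell=0$, then $z_t\gtrsim1$ and $\eta^2=s<1$. The sum is $\lesssim(D/s)(\eta+a\eta^2)\le(D/\eta)(1+a)$.

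Let $\ell\ge1$. Put $\rho:=\eta^{1/\ell}$ in the peak case and $\rho:=s^{2/(2\ell+3)}$ in the averaged case. In both, $T^{-3/4}\le\rho\le1$ if $T_*$ is large. Applying Lemma~\ref{lem:count} to the shells $(2^i\rho)^\ell<z_t\le(2^{i+1}\rho)^\ell$ gives
\[
\sum_{z_t>\rho^\ell}\frac1{z_t}\lesssim T\Gamma,\qquad
\Gamma:=\begin{cases}1+\log(1/\rho),&\ell=1,\\ \rho^{1-\ell},&\ell\ge2.\end{cases}
\]
We use $H_t\le D/d$ where $z_t\le\rho^\ell$, and~\eqref{eq:Ht} elsewhere:
\begin{align}\label{eq:split}
\sum_tH_t\lesssim\frac D\eta\Big(\frac{\eta\rho}s+\frac{\eta^2\Gamma}s+\frac\eta d\sum_{z_t>\rho^\ell}\frac{m(t)}{z_t^2}\Big).
\end{align}

(Peak case) For $\ell\ge2$, we have $\eta\rho=\eta^2\Gamma=s$. For $\ell=1$, the inequality $\rho=\eta\ge s$ gives $\eta\rho\le\eta^2\Gamma\le s$. Since $m(t)/z_t^2\le a\eta/z_t$ for $z_t>\eta$, the last term in parentheses is $\lesssim a\eta^2\Gamma/s\le a$.

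(Averaged case) Here $\eta=\rho^{\ell+1/2}$, so $\eta\rho=s$ and $\eta^2\Gamma=s\rho^{\ell-1/2}\Gamma\lesssim s$. The last term is at most $(\eta/d)Ta\eta^2/\rho^{2\ell}=a\eta\rho/s=a$.

In both cases, \eqref{eq:split} gives the claim.
\end{proof}

\emph{Proof of Theorem~\ref{thm:lower}:}
(Step 1) Let $\lambda$ be an eigenvalue of $A$ with $|\lambda|=e^h$. By detectability, it has an eigenvector $\xi$ with $C\xi=1$. For $\kappa\in(0,1]$ to be chosen, let $\Delta=\Delta^{(j)}$ be the real or imaginary part of $\kappa\eta_j\lambda^{-k_{j+1}}\xi$. Since $hT_j\le2$, one of the two choices satisfies
\begin{align}\label{eq:sep}
\frac1{T_j}\sum_{t\in\cW_j}\Delta_t^2\ge\frac{\kappa^2\eta_j^2}{2e^4}.
\end{align}
We have $\Delta^{(j)}\to0$, and
\begin{align}\label{eq:past}
|\Delta_t|\le\kappa\,2^{-(j-i)/2}\eta_i,\qquad t\in\cW_i,\ i\le j.
\end{align}
For $h=0$, these facts follow from~\eqref{eq:doubling}. For $h>0$, they follow from $\eta_i=\eta_j$ and $hT_i\ge1$.

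(Step 2) Take $k=k_{j+1}$, and set $F_j:=\sum_{i\le j}2^{-(j-i)/2}a_i$. By Lemma~\ref{lem:window} and~\eqref{eq:past}, there is $c_2\ge1$ with
\[
H\le\frac1d\sum_{t<k_0}|\Delta_t|+c_2\kappa(1+F_j(x)).
\]
The first term does not depend on $x$ and tends to zero. Choose $\kappa:=1/(400c_2)$. For large $j$, the inequality $F_j(x)\le1$ then implies $H\le1/100$, and hence $\TV(P,P')\le1/2$ by Lemma~\ref{lem:hel}. In this case, \eqref{eq:two} and~\eqref{eq:sep} give $a_j(x)+a_j(x+\Delta^{(j)})\ge\kappa^2/(8e^4)$. Whether or not $F_j(x)\le1$, we conclude that
\[
F_j(x)+F_j(x+\Delta^{(j)})\ge\kappa^2/(8e^4).
\]

(Step 3) Since $\sum_{j<N}F_j\le4\sum_{j<N}a_j$, Lemma~\ref{lem:ae} yields
\[
\limsup_{j\to\infty}a_j(x)\ge\limsup_{N\to\infty}\frac1N\sum_{j<N}a_j(x)\gtrsim1
\]
for almost every $x$. For $h>0$, the windows have equal length and $s_j\asymp hd$, so $J\gtrsim\Phi(hd)$ and $\bar J\gtrsim\bar\Phi(hd)$. For $h=0$, we have $\cW_j=\{k_j,\dots,2k_j-1\}$ and $s_j=d/k_j$, and the bound on $\limsup_ja_j$ gives the claim.\hfill$\square$

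\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Take $h_0$ so small that, for $h\le h_0$, the following hold: $A$ is Schur stable on $\cX_s$; $A+BK$ contracts a fixed quadratic norm by a fixed factor $\gamma<1$; and the matrix in Assumption~\ref{asm:plant}, with $A$ in place of $A_0$, is non-singular on $|\mu|=1$. We choose coordinates in which this norm is Euclidean.

The inverse of the matrix has a Laurent expansion $\sum_{i\in\bZ}\Theta_i\mu^i$ with exponentially decaying coefficients. Setting $b=0$ at negative times, the sequences required in~\eqref{eq:fb} are
\[
\begin{bmatrix}x^*(k)\\u^*(k)\end{bmatrix}:=\sum_{i\in\bZ}\Theta_i\begin{bmatrix}0\\b(k+i)\end{bmatrix}.
\]

For a window of length $T$, let $\varphi_t$ be the vector with entries $e^{ht}e^{2\pi\mathrm i\nu t}(t/T)^p$, where $\nu\in\mathcal V$ and $p\ge0$ is less than the algebraic multiplicity of $e^{2\pi\mathrm i\nu}$. Since $hT\le2$, we have $|\varphi_t|\lesssim1$ for $0\le t\le4T$. Detectability implies
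\begin{align}\label{eq:obs}
|\chi|\lesssim\sum_{i<n}|CA^i\chi|,\qquad\chi\in\cX_c.
\end{align}
Thus, $\chi\mapsto(CA^t\chi)_t$ maps the complexification of $\cX_c$ injectively into the span of the entries of $\varphi_t$. This span has the same dimension and is closed under conjugation. Hence, $CA^t\chi=\varphi_t^{\mathsf H}S\chi$ for an isomorphism $S$.

We need two lemmas on these vectors. Sums over $t$ range over $0\le t<T$.

\begin{seclem}\label{lem:pe}
If $T\ge T_*$, then $\sum_t\varphi_t\varphi_t^{\mathsf H}\succeq cTI$. If also $\ell\ge1$ and $T^{-2/5}\le\rho\le1$, then, for every $k$,
\begin{align}\label{eq:pe}
\sum_{t:\ z_{k+t}\le\rho^\ell}\varphi_t\varphi_t^{\mathsf H}\succeq c\rho TI.
\end{align}
\end{seclem}
\begin{proof}
Since $e^{2ht}\ge1$, we may take $h=0$. Summation by parts gives
\begin{align}\label{eq:abel}
\Big|\sum_t(t/T)^pe^{2\pi\mathrm i\beta t}\Big|\le\frac1{\gd\beta_1},\qquad\beta\notin\bZ.
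\end{align}
Therefore, $T^{-1}\sum_t\varphi_t\varphi_t^{\mathsf H}$ converges to a block diagonal matrix with positive definite Hilbert blocks $[1/(p+p'+1)]$. This proves the first claim.

Choose $c_0\le1/4$ such that $|\theta-\theta^*|\le c_0\rho$ implies $z(\theta)\le\rho^\ell$. Fix a non-zero smooth $\psi:\bR\to[0,1]$ supported in $[-c_0,c_0]$, and let $\psi_\rho$ be the periodization of $\psi((\theta-\theta^*)/\rho)$. The left side of~\eqref{eq:pe} dominates
\[
\sum_t\psi_\rho(\theta_0+\alpha(k+t))\,\varphi_t\varphi_t^{\mathsf H}.
\]
Expand $\psi_\rho$ in a Fourier series. Its mean is $\asymp\rho$ and contributes at least a constant times $\rho TI$. Its $N$th coefficient has modulus $\lesssim\rho(1+\rho|N|)^{-3}$. By~\eqref{eq:abel} and Assumption~\ref{asm:res}, the remaining terms have total norm
\[
\lesssim\sum_{N\ne0}\frac{\rho|N|^{5/4}}{(1+\rho|N|)^3}\lesssim\rho^{-5/4}\le\rho T^{9/10}.
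\]
This is negligible compared with $\rho T$ when $T_*$ is large.
\end{proof}

\begin{seclem}\label{lem:gram}
In both designs, $G_j:=\sum_t\omega_{k_j+t}\varphi_t\varphi_t^{\mathsf H}$ satisfies $\lambda_{\min}(G_j)\gtrsim\eta_j^{-2}$.
\end{seclem}
\begin{proof}
We drop $j$ and use Lemma~\ref{lem:pe} throughout. If $s\ge R$, all weights are at least $1/(2d\eta)$, and $T/(d\eta)=\eta^{-2}$. Otherwise, rescale so that $R=1$ and $1/T\le s<1$.

(Case 1: $\ell=0$) All weights are at least $1/(2d)$, and $T/d=\eta^{-2}$.

(Case 2: averaged design with $\ell\ge1$, or peak design with $\ell\ge2$) Take $\rho$ as in Lemma~\ref{lem:window}, so that $\rho\ge T^{-2/5}$ and $\eta\rho=s$. If $z_k\le\rho^\ell$, then $\gd{b(k)}_d\le\eta$ and $\omega_k\ge1/(2d\eta)$. By~\eqref{eq:pe}, $\lambda_{\min}(G)\gtrsim\rho T/(d\eta)=\eta^{-2}$.

(Case 3: peak design with $\ell=1$) Let $\rho$ range over the powers of two in $[s^{2/5},1]$. Since $\eta\le s^{2/5}$,
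\[
\sum_{\rho:\ z_k\le\rho}\frac1\rho\le\frac2{\max\{z_k,\eta\}}\le4d\,\omega_k.
\]
Applying~\eqref{eq:pe} for each $\rho$ gives $\lambda_{\min}(G)\gtrsim(T/d)(1+\log(1/s))=\eta^{-2}$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:upper}:}
(Step 1) Write $\tilde x:=x-\hat x=\tilde x_c+\tilde x_s$ according to $\cX_c\oplus\cX_s$. Within each window, $\tilde x(k+1)=A\tilde x(k)$. The corrections lie in $\cX_c$, so $\|\tilde x_s(k)\|$ decays exponentially. Define the finite numbers
\[
M_j:=\eta_j^{-1}\max_{k\in\cW_j}\|x(k)-x^*(k)\|.
\]
By~\eqref{eq:var},
\begin{align}\label{eq:qbound}
\bE q(k)^2\le d\big(\gd{b(k)}_d+\|y(k)-b(k)\|\big),
\end{align}
and hence $\omega_k\bE q(k)^2\lesssim1+M_j$ on $\cW_j$.

(Step 2) Let $\chi_j:=\tilde x_c(k_j)$. The complexified problem~\eqref{eq:ls} has a unique minimizer, which is real by conjugation symmetry. The normal equations give
\[
S(\hat\chi_j-\chi_j)=G_j^{-1}\sum_{k\in\cW_j}\omega_k\varphi_{k-k_j}\big(q(k)+C\tilde x_s(k)\big).
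\]
The $q(k)$ are martingale differences, and their coefficients are deterministic. Their contribution thus has mean zero and covariance at most $\max_k(\omega_k\bE q(k)^2)\,G_j^{-1}$. By Lemma~\ref{lem:gram} and $\omega_k\le1/(d\eta_j)$, the contribution of $\tilde x_s$ has norm $\lesssim(\eta_j/d)\sum_{k\in\cW_j}\|\tilde x_s(k)\|=o(\eta_j)$. Consequently, for large $j$,
\[
\|S(\hat\chi_j-\chi_j)\|\lesssim\eta_j\sqrt{1+M_j}.
\]

For $k\in\cW_{j+1}$, we have $\tilde x_c(k)=A^{k-k_j}(\chi_j-\hat\chi_j)$ and $k-k_j+n\le4T_j$. Using~\eqref{eq:obs}, the bound on $\varphi_t$, and $\|\tilde x_s(k)\|=o(\eta_j)$, we obtain for large $j$
\begin{align}\label{eq:est}
\|\tilde x(k)\|\lesssim\eta_j\sqrt{1+M_j},\qquad k\in\cW_{j+1}.
\end{align}

(Step 3) For $k\ge n$, the difference $\bar x:=x-x^*$ obeys
\[
\bar x(k+1)=(A+BK)\bar x(k)-BK\tilde x(k).
\]
Iterate from $k_j$, and use~\eqref{eq:est} and $\eta_i\le2\eta_{i+1}$. For large $j$,
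\[
M_{j+1}\le2\gamma^{T_j}M_j+c_3\sqrt{1+M_j}+c_3\sqrt{1+M_{j-1}}.
\]
Take $T_*$ with $2\gamma^{T_*}\le1/4$. Since $c_3\sqrt{1+M}\le(1+M)/4+c_3^2$, it follows that
\[
M_{j+1}\le\tfrac12M_j+\tfrac14M_{j-1}+c_4.
\]
Hence, $M_j$ is bounded and $\limsup_jM_j\le4c_4$. Together with~\eqref{eq:est}, this proves the boundedness claims and
\begin{align}\label{eq:plan}
\limsup_{j\to\infty}\ \eta_j^{-1}\max_{k\in\cW_j}\|y(k)-b(k)\|\lesssim1.
\end{align}

(Step 4) In the peak design, $b=r$. In the averaged design, on a window where~\eqref{eq:snap} is used, Lemma~\ref{lem:count} with $\rho=(s_j/R)^{2/(2\ell+3)}$ gives
\[
\frac1{T_j}\sum_{k\in\cW_j}(b(k)-r(k))^2\lesssim R^2\rho^{2\ell+1}=\eta_j^2.
\]
Thus, \eqref{eq:plan} gives $\limsup_ja_j(x_0)\lesssim1$ in both cases. By~\eqref{eq:doubling}, this is the assertion.\hfill$\square$

\smallskip
\emph{Proof of Remark~\ref{rem:multi}:}
The proofs use the sequence $z_k\in[0,1]$ only through Lemma~\ref{lem:count} and~\eqref{eq:pe} on the windows $\cW_j$. For uniformly distributed $(\theta_0,\alpha)$, the phases are uniform and pairwise independent. The left side of~\eqref{eq:pe} then has mean $\operatorname{vol}\{z\le\rho^\ell\}\sum_t\varphi_t\varphi_t^{\mathsf H}$, and each entry has variance $\lesssim\rho T$. The count in Lemma~\ref{lem:count} is one of its diagonal entries.

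For $T^{-3/4}\le\rho\le1$, Chebyshev's inequality shows that an entry deviates from its mean by more than $\rho T^{15/16}$ with probability $\lesssim T^{-1/8}$. These probabilities are summable over dyadic $\rho$ and $T=2^jT_*$. By the Borel--Cantelli lemma and monotonicity in $\rho$, both estimates hold almost surely for all large $j$. Multiplying $T_*$ by a power of two removes the remaining windows.\hfill$\square$

\section{Proof of Proposition~\ref{prop:lti}}\label{app:lti}
Let $(g_t)_{t\ge1}$ be the closed-loop impulse response from $q$ to $y$, and set $\Sigma:=\sum_tg_t^2<\infty$. We bound $\Sigma$ by the usual interpolation constraint~\cite{BMF}. Take $\lambda,\xi$ as in Appendix~\ref{app:lower}. With $x_r=0$, $w=0$, and $q(k)=-\lambda^k$, the linear closed loop has the solution $x(k)=\lambda^k\xi$, $\hat x=0$. Thus,
\[
\lambda^k=-\sum_{t=1}^kg_t\lambda^{k-t}+o(1),
\]
and so $\sum_tg_t\lambda^{-t}=-1$. It follows that $\Sigma>0$ and, by the Cauchy--Schwarz inequality, that $\Sigma\ge e^{2h}-1\ge2h$.

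In the actual loop, the $q(k)$ are centered and uncorrelated with each other and with $w$. Hence, $m(k)\ge\sum_{t=1}^kg_t^2\,\bE q(k-t)^2$. By~\eqref{eq:var}, $\bE q(k)^2\ge\frac d2(Rz_k-\sqrt{m(k)})$. Also, $\bar z:=\liminf_kk^{-1}\sum_{t<k}z_t\gtrsim1$. This is clear for $\ell=0$ and follows for $\ell\ge1$ from Lemma~\ref{lem:count} with a small constant $\rho$. Averaging over time and using Fatou's lemma and Jensen's inequality, we get
\[
\bar J\ge\frac{\Sigma d}2\big(R\bar z-\sqrt{\bar J}\big).
\]
Therefore, $\bar J\ge\frac14\min\{R^2\bar z^2,\ \Sigma dR\bar z\}$.\hfill$\square$

\section{Proofs of Theorems~\ref{thm:sensor} and~\ref{thm:dither}}\label{app:sensor}
\emph{Proof of Theorem~\ref{thm:sensor}:}
Inequality~\eqref{eq:two} holds for every $d$-sensor. Let $h>0$, take $\lambda,\xi$ as before, and set
\[
\eta:=\tfrac23d(e^h-1),\qquad\Delta^{(k)}:=\eta\operatorname{Re}(\lambda^{-k}\xi).
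\]
Then $\Delta^{(k)}\to0$, $\Delta_k=\eta$, and $|\Delta_t|\le\eta e^{-h(k-t)}$. By~\eqref{eq:hybrid}, $\TV(P,P')\le2/3$. Thus, \eqref{eq:two} gives $m_x(k)+m_{x+\Delta^{(k)}}(k)\ge\eta^2/6$. Lemma~\ref{lem:ae} yields $\bar J\ge\eta^2/12=(e^h-1)^2d^2/27$ almost everywhere.

For $h=0$, repeat the averaged case of the proof of Theorem~\ref{thm:lower} with $\eta_j=d/T_j$ and $\kappa=1/10$. In Step 2, \eqref{eq:hybrid} and~\eqref{eq:past} directly give $\TV(P,P')\le o(1)+4\kappa\le1/2$ for large $j$. Lemmas~\ref{lem:hel}, \ref{lem:count}, and~\ref{lem:window} are then not needed, and the rest is unchanged.\hfill$\square$

\smallskip
\emph{Proof of Theorem~\ref{thm:dither}:}
Let $U'(k)$ be the fractional part of $y(k)/d+U(k)$. It is uniform on $[0,1)$ given $\cF_k$, and $v(k)-dU(k)=y(k)-dU'(k)$. The fusion center can therefore compute
\[
v'(k):=r(k)+d\Big\lceil\frac{y(k)-r(k)}d-U'(k)\Big\rceil.
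\]
Given $\cF_k$, this has the law of the stochastic quantizer on the shifted grid $r(k)+d\bZ$. Hence, $v'-y$ is a martingale difference sequence with second moment at most $d\|y(k)-r(k)\|$.

Apply~\eqref{eq:fb} and~\eqref{eq:ls} to $v'$, with $b=r$, $\eta_j=d/T_j$, and $\gd{b(k)}_d$ replaced by zero. Then~\eqref{eq:qbound} holds with the same replacement. The first claim of Lemma~\ref{lem:pe}, which does not involve the reference, gives $\lambda_{\min}(G_j)\gtrsim T_j/(d\eta_j)=\eta_j^{-2}$. Steps 1--3 of Appendix~\ref{app:upper} now yield~\eqref{eq:plan}, which is the assertion.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{LKC} L.~Liu, Y.~Kawano, and M.~Cao, ``Design of stochastic quantizers for privacy preservation,'' arXiv:2403.03048, 2024.
\bibitem{KC20} Y.~Kawano and M.~Cao, ``Design of privacy-preserving dynamic controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~9, 2020.
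\bibitem{KC21} Y.~Kawano and M.~Cao, ``Effects of quantization and dithering in privacy analysis for a networked control system,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2021.
\bibitem{WB} Y.~Wang and T.~Ba\c{s}ar, ``Quantization enabled privacy protection in decentralized stochastic optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~7, 2023.
\bibitem{WN} C.~Weng and E.~Nekouei, ``Optimal privacy-aware co-design of quantizer and controller in networked control systems,'' arXiv:2604.08860, 2026.
\bibitem{NE} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, 2004.
\bibitem{KH} V.~Kostina and B.~Hassibi, ``Rate-cost tradeoffs in control,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~11, 2019.
\bibitem{Li} M.~Li, F.~Liu, Y.~Xiong, J.~Xu, T.~Liu, W.~Yuan, and S.~Jin, ``How much sensing information is needed to control an unstable linear system?'' arXiv:2606.31396, 2026.
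\bibitem{BMF} J.~H. Braslavsky, R.~H. Middleton, and J.~S. Freudenberg, ``Feedback stabilization over signal-to-noise ratio constrained channels,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~8, 2007.
\bibitem{Del} D.~F. Delchamps, ``Stabilizing a linear system with quantized state feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~35, no.~8, 1990.
\bibitem{BT} Y.~Bar-Shalom and E.~Tse, ``Dual effect, certainty equivalence, and separation in stochastic control,'' \emph{IEEE Trans. Autom. Control}, vol.~19, no.~5, 1974.
\bibitem{Woo} M.~Woodroofe, ``Maximum likelihood estimation of a translation parameter of a truncated distribution,'' \emph{Ann. Math. Statist.}, vol.~43, no.~1, 1972.
\bibitem{GS} R.~M. Gray and T.~G. Stockham, ``Dithered quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, 1993.
\bibitem{RG} S.~Rangan and V.~K. Goyal, ``Recursive consistent estimation with bounded noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~1, 2001.
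\bibitem{DCP} S.~Devasia, D.~Chen, and B.~Paden, ``Nonlinear inversion-based output tracking,'' \emph{IEEE Trans. Autom. Control}, vol.~41, no.~7, 1996.
\bibitem{JS} J.~Jacod and A.~N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd~ed. Springer, 2003.
\bibitem{Bah} R.~R. Bahadur, ``On Fisher's bound for asymptotic variances,'' \emph{Ann. Math. Statist.}, vol.~35, no.~4, 1964.
\end{thebibliography}

\end{document}
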